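\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}

\title{$\alpha$-GAN: Short Proofs of the Convergence\\ and Estimation Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kurri, Welfert, Sypherd, and Sankar that the Arimoto divergences of all orders $\alpha\in(0,\infty]$ are equivalent in convergence. Earlier proofs pass through two sharp bounds in terms of the total variation distance. Ours compares any two orders directly, using only that their integrands are continuous on a compact interval and vanish at the same single point. We also prove the two companion theorems of the same authors, on the correspondence between losses and $f$-divergences and on the estimation error. For the latter, a contraction argument with no case analysis handles both the loss and the network layers, and we obtain a smaller constant.
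\end{abstract}

\section{Introduction}
A generative adversarial network (GAN)~\cite{Goodfellow14} learns a distribution $P_r$ on $\mathcal{X}$ through a game. A generator $G_\theta$ turns noise $Z\sim P_Z$ into a sample with law $P_{G_\theta}$, and a discriminator $D_\omega$ estimates the probability that a sample is real. Scoring the discriminator with a class probability estimation (CPE) loss $\ell(y,\hat y)$ leads to the problem $\inf_\theta d(P_r,P_{G_\theta})$, where
\begin{align}\label{eq:game}
d(P,Q)=\sup_{\omega}\big(\E_P\,\phi(D_\omega(X))+\E_Q\,\psi(D_\omega(X))\big),
\end{align}
$\phi=-\ell(1,\cdot)$, and $\psi=-\ell(0,\cdot)$. Kurri \emph{et al.}~\cite{KSS21} defined $\alpha$-GAN by the choice
\begin{align}\label{eq:alphaloss}
\phi(t)=\psi(1-t)=\frac{\alpha}{\alpha-1}\big(t^{\frac{\alpha-1}{\alpha}}-1\big).
\end{align}
With an unrestricted discriminator, \eqref{eq:game} is then a constant plus the Arimoto divergence
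\begin{align}\label{eq:arimoto}
D_{f_\alpha}(P\|Q)=\frac{\alpha}{\alpha-1}\Big(\int(p^\alpha+q^\alpha)^{\frac1\alpha}dx-2^{\frac1\alpha}\Big).
\end{align}
Here $p,q$ are densities with respect to any dominating measure $dx$. The orders $1$ and $\infty$ are defined by limits. They give twice the Jensen-Shannon divergence (JSD) and the total variation distance (TVD), respectively. Logarithms are natural.

Kurri, Welfert, Sypherd, and Sankar~\cite{KWSS22} proved that all these divergences have the same convergent sequences (see also the arXiv version of~\cite{KSS21}). We regard this as the main theorem of~\cite{KWSS22}. Its proof there rests on bounds of \"Osterreicher and Vajda~\cite{OV03}. Welfert \emph{et al.}~\cite{WKOS23} later applied the same method to symmetric $f$-divergences, using bounds of Feldman and \"Osterreicher~\cite{FO89}.

We prove all three theorems of~\cite{KWSS22}, keeping their numbering:
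\begin{itemize}[leftmargin=*]
\item Our main contribution is a one-paragraph proof of the equivalence in convergence (Theorem~\ref{thm:conv}). It invokes no inequality between divergences, and it does not depend on the other two theorems.
\item We obtain the correspondence between symmetric CPE losses and symmetric $f$-divergences (Theorem~\ref{thm:corr}) from an explicit loss. The construction is due to Duchi \emph{et al.}~\cite{DKR18}; we only adapt it to the symmetric CPE setting.
\item We prove the estimation bound (Theorem~\ref{thm:est}) without quoting any bound on Rademacher complexity. We follow the layer-by-layer method of Golowich \emph{et al.}~\cite{GRS18} and shorten its contraction step and its last step.
\end{itemize}

\section{Main Results}
We begin with a standard change of variables. Given distributions $P,Q$ on an arbitrary measurable space, let $\mu=(P+Q)/2$. Their densities with respect to $\mu$ sum to $2$, so they equal $1+U$ and $1-U$ for some $U:\mathcal{X}\to[-1,1]$. We write
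\begin{align}\label{eq:Ig}
I_g(P\|Q)=\E_\mu\,g(U).
\end{align}

\subsection{Correspondence: Symmetric Losses and Divergences}
As in~\cite{KWSS22}, a \emph{symmetric} CPE loss has $\psi(t)=\phi(1-t)$, with $\phi$ nondecreasing and $\phi(t)+\phi(1-t)\le2\phi(1/2)$. The loss is real-valued on the set $T$ of predictions. We take $T=[0,1]$, or $T=(0,1)$ for losses such as log-loss that diverge at an endpoint. An $f$-divergence is $D_f(P\|Q)=\int qf(p/q)\,dx$, where $f:(0,\infty)\to(-\infty,\infty]$ is convex and lower semicontinuous, $f(1)=0$, and the usual limits are taken where $p$ or $q$ vanishes. It is \emph{symmetric} if $D_f(P\|Q)=D_f(Q\|P)$ for all $P,Q$.

\begin{theorem}\label{thm:corr}
Let the discriminator range over all measurable maps into $T$ for which the objective in~\eqref{eq:game} is defined. For every symmetric CPE loss, $d$ is a constant plus a symmetric $f$-divergence. Conversely, every symmetric $f$-divergence equals $d$ for some symmetric CPE loss.
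\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
The symmetric $f$-divergences are the functionals $I_g$ with $g$ even and convex. Optimizing the discriminator pointwise produces such a $g$. In the other direction, with $g^*$ the convex conjugate and $\sigma(s)=1/(1+\e^{-s})$, take $\ell(1,\sigma(s))=(g^*(s)-s)/2$. This is the loss of~\cite[Proposition~3]{DKR18} in our coordinates. It replaces the existence theorem of Nguyen \emph{et al.}~\cite{NWJ09} quoted in~\cite{KWSS22}. Appendix~\ref{app:corr} has the full proof.
\end{proof}

\subsection{Convergence of Arimoto Divergences}
Liu \emph{et al.}~\cite{LBC17} compare GAN objectives through the sequences that drive them to zero.
\begin{definition}[\cite{LBC17}]
Divergences $\tau_1$ and $\tau_2$ are equivalent if, for all distributions $P,P_1,P_2,\dots$, we have $\tau_1(P\|P_n)\to0$ exactly when $\tau_2(P\|P_n)\to0$.
\end{definition}
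The relation between $f$-divergences and convergence in TVD was studied already by Csisz\'ar~\cite{Csiszar67}. In the GAN literature, Arjovsky \emph{et al.}~\cite{ACB17} treated JSD and TVD, and Liu \emph{et al.} added the squared Hellinger distance ($\alpha=1/2$). The following theorem contains these cases.

\begin{theorem}\label{thm:conv}
For all $\alpha,\beta\in(0,\infty]$, the divergences $D_{f_\alpha}$ and $D_{f_\beta}$ are equivalent.
\end{theorem}
\begin{proof}
Taking $\mu$ as the dominating measure in the definitions gives $D_{f_\alpha}=I_{g_\alpha}$, where
\begin{align*}
g_\alpha(u)&=\tfrac{\alpha}{\alpha-1}\Big(\big((1+u)^\alpha+(1-u)^\alpha\big)^{\frac1\alpha}-2^{\frac1\alpha}\Big),\ \ \alpha\ne1,\infty,\\
g_1(u)&=(1+u)\log(1+u)+(1-u)\log(1-u),\\
g_\infty(u)&=|u|.
\end{align*}
Each is continuous on $[-1,1]$, zero at $0$, and positive elsewhere. Positivity holds because $t^\alpha$ is strictly concave for $\alpha<1$, while $t\log t$ and $t^\alpha$ for $\alpha>1$ are strictly convex.

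Fix $\varepsilon>0$. The ratio $(g_\beta-\varepsilon)/g_\alpha$ is continuous on $[-1,1]\setminus\{0\}$ and negative near $0$, so by compactness it is bounded above by some $C>0$. Thus $g_\beta\le\varepsilon+Cg_\alpha$ on $[-1,1]$. Taking expectations in~\eqref{eq:Ig},
\begin{align}\label{eq:key}
D_{f_\beta}(P\|Q)\le\varepsilon+C\,D_{f_\alpha}(P\|Q)\quad\text{for all }P,Q.
\end{align}
Hence $D_{f_\alpha}(P\|P_n)\to0$ implies $\limsup_n D_{f_\beta}(P\|P_n)\le\varepsilon$ for every $\varepsilon>0$, that is, $D_{f_\beta}(P\|P_n)\to0$. Exchanging $\alpha$ and $\beta$ gives the converse.
\end{proof}

Since $g_\alpha$ is even, the order of $P$ and $P_n$ is immaterial. Since $C$ depends only on $\alpha,\beta,\varepsilon$, the target $P$ may also vary with $n$.

\begin{remark}
The proofs in~\cite{KWSS22,WKOS23} quote bounds of the form
\begin{align}\label{eq:OV}
g(D_{\mathrm{TV}})\le I_g\le g(1)D_{\mathrm{TV}}
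\end{align}
and then invert $g$. The shortest self-contained version of that route known to us first shows that $g_\alpha$ itself is convex, and strictly increasing on $[0,1]$. It then proves one implication by Jensen's inequality and the other by a chord bound. The proof above needs none of these steps, and one inequality gives both implications. It does not recover the sharp bounds~\eqref{eq:OV}, which are not part of the theorem.
\end{remark}

\begin{remark}
Majorization by $\varepsilon+Cg$ is the classical device in the proof of Korovkin's approximation theorem~\cite{Korovkin53}. With $\varepsilon=0$ it is the functional domination method of Sason and Verd\'u~\cite{SV16}. For finite $\alpha$ we have $g_\alpha(u)/u^2\to\alpha2^{1/\alpha-1}$ as $u\to0$. So $g_\infty/g_\alpha$ is unbounded, and the slack $\varepsilon$ is what lets one argument cover TVD too. If both orders are finite, then $g_\beta/g_\alpha$ is bounded and \eqref{eq:key} holds even with $\varepsilon=0$.
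\end{remark}

\begin{remark}
The same proof shows that $I_g$ is equivalent to TVD for every continuous $g:[-1,1]\to[0,\infty)$ that vanishes exactly at $0$. Neither convexity nor symmetry is needed. This covers the extension in~\cite{WKOS23}, whose proof takes $g$ to be finite, continuous, and strictly increasing on $[0,1]$.
\end{remark}

\subsection{Estimation Error Bounds for Neural Network Models}
We turn to finite samples, in the model that~\cite{KWSS22} adapts from Ji \emph{et al.}~\cite{JZL21}. Let $D_\omega=\sigma\circ f_\omega$, with
\begin{align*}
f_\omega(x)&=\mathbf{w}_k^{\mathsf T}r_{k-1}(\mathbf{W}_{k-1}\cdots r_1(\mathbf{W}_1x)),\\
G_\theta(z)&=\mathbf{V}_l\,s_{l-1}(\mathbf{V}_{l-1}\cdots s_1(\mathbf{V}_1z)).
\end{align*}
The activations $r_i$ and $s_j$ act entrywise, are positively homogeneous, and have Lipschitz constants $R_i$ and $S_j$. The parameters satisfy $\|\mathbf{W}_i\|_F\le M_i$, $\|\mathbf{w}_k\|_2\le M_k$, and $\|\mathbf{V}_j\|_F\le N_j$. The data and noise satisfy $\|X\|_2\le B_x$ and $\|Z\|_2\le B_z$. All these constants are positive. Put
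\begin{align*}
Q_x=B_xM_k\prod_{i<k}M_iR_i,\qquad
Q_z=\frac{Q_x}{B_x}B_zN_l\prod_{j<l}N_jS_j.
\end{align*}
Let $\hat P_r$ and $\hat P_Z$ be the empirical laws of $n$ i.i.d.\ samples from $P_r$ and $m$ i.i.d.\ samples from $P_Z$, and let $\hat P_{G_\theta}$ be the image of $\hat P_Z$ under $G_\theta$. If $\hat\theta$ minimizes $d(\hat P_r,\hat P_{G_\theta})$, the estimation error is
\begin{align*}
\mathcal{E}=d(P_r,\hat P_{G_{\hat\theta}})-\inf_\theta d(P_r,P_{G_\theta}).
\end{align*}
For $\delta\in(0,1)$, write $\kappa_j=\sqrt{2j\log2}+\sqrt{\tfrac12\log(1/\delta)}$.

\begin{theorem}\label{thm:est}
If $\phi$ and $\psi$ have Lipschitz constants $L_\phi$ and $L_\psi$, then with probability at least $1-2\delta$,
\begin{align}\label{eq:est}
\mathcal{E}\le\frac{L_\phi Q_x\,\kappa_k}{\sqrt n}+\frac{L_\psi Q_z\,\kappa_{k+l-1}}{\sqrt m}.
\end{align}
For $\alpha$-GAN, \eqref{eq:est} holds with $4C_{Q_x}(\alpha)$ and $4C_{Q_z}(\alpha)$ in place of $L_\phi$ and $L_\psi$, where
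\begin{align*}
C_b(\alpha)=\begin{cases}
\sigma(b)\sigma(-b)^{\frac{\alpha-1}{\alpha}},&0<\alpha\le1,\\[2pt]
\big(\frac{\alpha-1}{2\alpha-1}\big)^{\frac{\alpha-1}{\alpha}}\frac{\alpha}{2\alpha-1},&1<\alpha<\infty.
\end{cases}
\end{align*}
\end{theorem}
The bound of~\cite[Theorem~3]{KWSS22} is~\eqref{eq:est} with $2\log2$ increased to $3$ in the definition of $\kappa_j$.

\begin{proof}[Proof sketch]\let\qed\relax
There are three steps, carried out in Appendix~\ref{app:est}.
\begin{itemize}[leftmargin=*]
\item We prove the exponential case of the contraction inequality of Ledoux and Talagrand~\cite[Eq.~(4.20)]{LT91}. Their case analysis is replaced by the inequality $\cosh h(c)\le\cosh c$.
\item As in~\cite{GRS18}, we remove the loss and then the layers inside an exponential moment. At the input layer, a comparison of moments replaces the concentration argument of~\cite{GRS18}.
\item As in~\cite{JZL21,KWSS22}, symmetrization and McDiarmid's inequality turn the resulting estimate into~\eqref{eq:est}.
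\end{itemize}
\end{proof}

\section{Conclusion}
The Arimoto divergences are equivalent in convergence because they are averages of nonnegative continuous functions on $[-1,1]$ with one common zero. Their sharp relation to TVD is not needed for this. The other two guarantees of~\cite{KWSS22} also have short proofs, based on convex conjugation and on a single contraction lemma.

\appendices
\section{Proof of Theorem~\ref{thm:corr}}\label{app:corr}
We use the Fenchel-Moreau theorem: a proper lower semicontinuous convex function is the supremum of its affine minorants, or equivalently the conjugate of its conjugate.

Given $f$, set $g(u)=(1-u)f\big(\frac{1+u}{1-u}\big)$ for $|u|<1$, and define $g(\pm1)$ by limits. Then $D_f=I_g$. This substitution preserves suprema on $(-1,1)$ and is a bijection on affine functions. Hence the $f$-divergences are exactly the $I_g$ with $g:[-1,1]\to(-\infty,\infty]$ convex and lower semicontinuous and $g(0)=0$. Exchanging $P$ and $Q$ changes $U$ to $-U$. So an even $g$ gives a symmetric divergence, and for a symmetric divergence we may replace $g$ by the even function $(g(u)+g(-u))/2$.

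Given a symmetric loss, let $c=2\phi(1/2)$ and
\begin{align*}
a_t(u)&=(1+u)\phi(t)+(1-u)\phi(1-t),\\
g(u)&=\sup_{t\in T}a_t(u)-c.
\end{align*}
Then $g$ is even, convex, and lower semicontinuous, with $g(0)=0$. A discriminator $D$ earns $\E_\mu\,a_D(U)\le c+I_g$. To approach this value, choose $t_1=1/2,t_2,\dots$ so that the pairs $(\phi(t_j),\phi(1-t_j))$ are dense among all such pairs. Let $D_N(x)$ be the first of $t_1,\dots,t_N$ that maximizes $a_t(U(x))$ among them. Then $c\le a_{D_N}(U)\uparrow c+g(U)$, so $d=c+I_g$ by monotone convergence.

Conversely, write a symmetric $f$-divergence as $I_g$ with $g$ even, so that $g\ge g(0)=0$. The conjugate $g^*(s)=\sup_{|u|\le1}(su-g(u))$ is even and satisfies $0\le g^*(s)\le|s|$. Define $\phi$ on $(0,1)$ by
\begin{align*}
2\phi(\sigma(s))=s-g^*(s)=\inf_{|u|\le1}\big((1-u)s+g(u)\big).
\end{align*}
The last expression shows that $\phi$ is nondecreasing. Since $1-\sigma(s)=\sigma(-s)$, we have $a_{\sigma(s)}(u)=su-g^*(s)$. At $u=0$ this gives $\phi(t)+\phi(1-t)\le0=2\phi(1/2)$, so $\phi$ defines a symmetric CPE loss. Taking the supremum over $s$ gives $\sup_ta_t=g$, and hence $d=I_g$ by the previous paragraph.\qed

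\section{Proof of Theorem~\ref{thm:est}}\label{app:est}
Fix $\lambda>0$ and points $x_1,\dots,x_n$, and let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. For a nonempty class $\F$ of functions that is uniformly bounded on these points, put
\begin{align*}
\Phi(\F)=\E_\epsilon\sup_{f\in\F}\exp\Big(\lambda\sum_i\epsilon_if(x_i)\Big).
\end{align*}

\begin{lemma}\label{lem:contr}
If $h:\mathbb{R}\to\mathbb{R}$ is $1$-Lipschitz and $h(0)=0$, then $\Phi(h\circ\F)\le\Phi(\F)$.
\end{lemma}
\begin{proof}
Replacing $\F$ by $\lambda\F$ and $h$ by $\lambda h(\cdot/\lambda)$, we may take $\lambda=1$. We remove $h$ from one index $i$ at a time, conditionally on the other signs. Let $w_f>0$ be the factor contributed by the other indices, and let $y_f=f(x_i)$. Define $K>0$ and $c\in\mathbb{R}$ by the two equations $\sup_fw_f\e^{\pm y_f}=K\e^{\pm c}$. They give $w_f\le K\e^{-|y_f-c|}$, so $w_f\e^{\pm h(y_f)}\le K\e^{\pm h(c)}$ by the Lipschitz property. Since $|h(c)|\le|c|$,
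\begin{align*}
\E_{\epsilon_i}\sup_fw_f\e^{\epsilon_ih(y_f)}&\le K\cosh h(c)\\
&\le K\cosh c=\E_{\epsilon_i}\sup_fw_f\e^{\epsilon_iy_f}.\qedhere
\end{align*}
\end{proof}

Now fix layer widths and $1$-Lipschitz, positively homogeneous activations $r_1,r_2,\dots$. Let $\F_j$ be the class of depth-$j$ networks of the form $f_\omega$ with all parameter norms at most $1$. Its members map the unit ball into $[-1,1]$.

\begin{lemma}\label{lem:dev}
Let $\hat P$ be the empirical law of $n$ i.i.d.\ samples from a law $P$ on the unit ball, let $h$ be $1$-Lipschitz, and let
\begin{align*}
\Delta^\pm=\sup_{f\in\F_k}\pm\big(\E_{\hat P}\,h(f(X))-\E_P\,h(f(X))\big).
\end{align*}
Then $\Delta^++\Delta^-\le4\kappa_k/\sqrt n$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
We may assume $h(0)=0$. Condition on the samples $x_1,\dots,x_n$. By normalizing the rows of $\mathbf{W}_j$, we can write any $f\in\F_{j+1}$ as $\sum_\nu c_\nu\,r_j\circ f_\nu$ with $f_\nu\in\F_j$. Here $c_\nu$ is the $\nu$th output weight times the norm of the $\nu$th row, so $\sum_\nu|c_\nu|\le1$ by the Cauchy-Schwarz inequality. Therefore
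\begin{align*}
\sum_i\epsilon_if(x_i)\le\sup_{f'\in\F_j}\Big|\sum_i\epsilon_ir_j(f'(x_i))\Big|.
\end{align*}
Using $\e^{|y|}\le\e^y+\e^{-y}$, the symmetry of the signs, and Lemma~\ref{lem:contr}, we get $\Phi(\F_{j+1})\le2\Phi(r_j\circ\F_j)\le2\Phi(\F_j)$. With Lemma~\ref{lem:contr} applied also to $h$,
\begin{align*}
\Phi(h\circ\F_k)&\le2^{k-1}\Phi(\F_1)\le2^k\,\E_\epsilon\cosh\Big(\lambda\Big\|\sum_i\epsilon_ix_i\Big\|_2\Big)\\
&\le2^k\,\E_\epsilon\cosh\Big(\lambda\sum_i\epsilon_i\Big)=2^k(\cosh\lambda)^n.
\end{align*}
The third inequality is a standard comparison of even moments. In the expansion of $(\sum_{i,i'}\epsilon_i\epsilon_{i'}\langle x_i,x_{i'}\rangle)^j$, each product of signs has mean $0$ or $1$, and each product of inner products is at most $1$.

Jensen's inequality and $\cosh\lambda\le\e^{\lambda^2/2}$ now give
\begin{align*}
\E_\epsilon\sup_{f\in\F_k}\sum_i\epsilon_ih(f(x_i))\le\frac{k\log2}{\lambda}+\frac{n\lambda}{2}=\sqrt{2nk\log2}
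\end{align*}
for $\lambda=\sqrt{2k\log2/n}$. Let $(X_i')$ be an independent copy of the sample $(X_i)$. By Jensen's inequality and the exchangeability of $X_i$ and $X_i'$,
\begin{align*}
n\,\E\Delta^\pm&\le\E\sup_{f\in\F_k}\sum_i\epsilon_i\big(h(f(X_i))-h(f(X_i'))\big)\\
&\le2\sqrt{2nk\log2}.
\end{align*}
McDiarmid's inequality~\cite{McDiarmid89} concerns a function of $n$ independent variables that changes by at most $\gamma$ when one variable changes. It states that, with probability at least $1-\delta$, the function exceeds its mean by at most $\gamma\sqrt{n\log(1/\delta)/2}$. Apply it to $\Delta^++\Delta^-$ with $\gamma=4/n$.
\end{proof}

To prove the theorem, define
\begin{align*}
\Delta_x^\pm&=\sup_\omega\pm(\E_{\hat P_r}-\E_{P_r})\,\phi(D_\omega(X)),\\
\Delta_z^\pm&=\sup_{\omega,\theta}\pm(\E_{\hat P_Z}-\E_{P_Z})\,\psi(D_\omega(G_\theta(Z))),
\end{align*}
with suprema over all parameters obeying the norm bounds. These quantities are nonnegative, because the zero network is included. For every $\theta$,
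\begin{align*}
d(P_r,\hat P_{G_{\hat\theta}})&\le d(\hat P_r,\hat P_{G_{\hat\theta}})+\Delta_x^-\le d(\hat P_r,\hat P_{G_\theta})+\Delta_x^-\\
&\le d(P_r,P_{G_\theta})+\Delta_x^-+\Delta_x^++\Delta_z^+.
\end{align*}
Thus $\mathcal{E}\le(\Delta_x^++\Delta_x^-)+(\Delta_z^++\Delta_z^-)$.

Divide each weight matrix by its norm bound and each activation by its Lipschitz constant. By homogeneity, $f_\omega(x)=Q_xf(x/B_x)$ for some $f\in\F_k$. Since $\sigma$ is $\frac14$-Lipschitz,
\begin{align*}
h(s)=\frac{4\,\phi(\sigma(Q_xs))}{L_\phi Q_x}
\end{align*}
is $1$-Lipschitz on $[-1,1]$; we extend it by constants on either side. Lemma~\ref{lem:dev} gives $\Delta_x^++\Delta_x^-\le L_\phi Q_x\kappa_k/\sqrt n$ with probability at least $1-\delta$. (If $L_\phi=0$, this is trivial.)

In $f_\omega\circ G_\theta$, merge $\mathbf{V}_l$ with the first linear map of $f_\omega$. The product has Frobenius norm at most $M_1N_l$, so we obtain a network of depth $k+l-1$ with scale $Q_z$. The same argument gives $\Delta_z^++\Delta_z^-\le L_\psi Q_z\kappa_{k+l-1}/\sqrt m$ with probability at least $1-\delta$. A union bound proves~\eqref{eq:est}.

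\subsection{The Case of $\alpha$-GAN}
We used only that $\phi\circ\sigma$ is $\frac{L_\phi}{4}$-Lipschitz on $[-Q_x,Q_x]$ and that $\psi\circ\sigma$ is $\frac{L_\psi}{4}$-Lipschitz on $[-Q_z,Q_z]$. For the loss~\eqref{eq:alphaloss}, we have $\psi(\sigma(s))=\phi(\sigma(-s))$ and
\begin{align*}
(\phi\circ\sigma)'(s)=t^{\frac{\alpha-1}{\alpha}}(1-t),\qquad t=\sigma(s).
\end{align*}
If $\alpha\le1$, this decreases in $t$, so its maximum over $|s|\le b$ is at $s=-b$. If $\alpha>1$, its maximum over all $t$ is at $t=\frac{\alpha-1}{2\alpha-1}$. In both cases the maximum is $C_b(\alpha)$, the constant found by Sypherd \emph{et al.}~\cite{Sypherd22}.\qed

\end{document}
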